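# Line Search Cannot Remove Sampling Noise: Tight Round Complexity of Non-convex Federated Learning under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Line search on the clients, combined with extrapolation on the server, has been proposed as a way to obtain deterministic convergence rates in federated learning under interpolation. We determine what any such method can achieve on smooth non-convex losses that interpolate the data and whose average satisfies the Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$. With $S$ of $N$ clients per round and $K$ local steps, the minimax number of rounds needed to reduce the loss by a factor $\varepsilon$ is

$$\Theta\Big(\Big(\kappa+\frac{\kappa\sqrt{\min\{N,\kappa\}}}{S}+\frac{\kappa^2}{SK}\Big)\log\frac1\varepsilon\Big).$$

The lower bound holds for all randomized algorithms that take one gradient per sample, even with exact line searches on the sample, client and global objectives. A second gradient on the same sample lowers $\kappa^2$ to $\kappa^{3/2}$, which is again optimal. We also find both minimax rates for identically distributed clients. All bounds are tight up to absolute constants. The same construction shows that, with one gradient per sample, the $\epsilon^{-4}$ rate of SGD for finding stationary points is optimal even when every sample loss is smooth.

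## 1 Introduction

**Federated learning.** A server and $N$ clients seek to minimize

$$f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad f_i(w)=\mathbb E_{\xi\sim\mathcal D_i}f(w,\xi).$$

In each round, $S$ clients compute up to $K$ stochastic gradients each and report to the server. Noise thus enters twice: through the choice of clients and through the choice of data.

**Interpolation and the PL inequality.** An over-parameterized model fits all samples at once, so both kinds of noise vanish at the solution. The loss of such a model is typically non-convex, and the PL inequality is the standard description of its landscape (Liu et al., 2022). Under these two conditions gradient descent needs $O(\kappa\log\frac1\varepsilon)$ steps, while the known bound for SGD is $O(\kappa^2\log\frac1\varepsilon)$ (Bassily et al., 2018).

**Line search and extrapolation.** Vaswani et al. (2019) showed that an Armijo test on the sampled loss gives SGD the rates of gradient descent on convex interpolating problems. Geetika et al. (2024) placed this test on the clients (FedSLS) and added an extrapolated server step (FedExpSLS). They asked whether client-side line search can remove the slowdown caused by both kinds of sampling, and whether extrapolation helps further. Most of their experiments train non-convex models.

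We answer the worst-case form of these questions for non-convex PL losses, for all algorithms at once. Our contributions are as follows.

1. **The limit of line search.** Every method that takes one gradient per sample needs $\Omega(\kappa^2\log\frac1\varepsilon)$ samples, however it uses function values. Constant-step SGD is therefore optimal among such methods. With two gradients per sample, the optimal count is $\Theta(\kappa^{3/2}\log\frac1\varepsilon)$ (Theorem 1).
2. **Stationary points.** With one gradient per sample, $\Omega(\epsilon^{-4})$ samples are necessary even when the noise is purely additive (Theorem 2). Arjevani et al. (2023) asked whether smooth samples allow a faster rate with single queries. They do not.
3. **Minimax round complexity.** We determine the optimal number of rounds for both oracles, and for both heterogeneous and identically distributed clients (Theorem 3). The identically distributed case answers, for a single smoothness constant, the question on PL objectives posed by Novoselov et al. (2026).

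## 2 Related Work

**Adaptive step sizes and extrapolation.** Armijo and Polyak steps under interpolation were analyzed by Vaswani et al. (2019) and Loizou et al. (2021). Server extrapolation appears in FedExP (Jhunjhunwala et al., 2023), and Anyszka et al. (2024) analyzed its proximal variant under a PL condition. These works give upper bounds for particular methods.

**Intermittent communication.** Woodworth et al. (2021) found the minimax rate for convex objectives with bounded variance. Novoselov et al. (2026) treated convex interpolation with identically distributed workers. They distinguished fresh samples from reused ones and left the PL case open. For non-convex stationarity, Murata and Suzuki (2021) and Patel et al. (2022) showed that variance-reduced local steps can save a factor $\sqrt K$ in rounds. The same saving appears in one of our four rates.

**Non-convex lower bounds.** Hidden chains under a random rotation are a standard tool (Carmon et al., 2020). Arjevani et al. (2023) proved $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Chen et al. (2026) give lower bounds with reusable samples. For PL functions, Yue et al. (2023) proved the deterministic bound $\Omega(\kappa\log\frac1\varepsilon)$. We borrow their idea of a chain with geometrically shrinking scales.

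Bai et al. (2024) treated PL finite sums under mean-squared smoothness, and Peng et al. (2026) under individual smoothness. Our term $\kappa\sqrt N/S$ is the federated counterpart of these finite-sum bounds. Like Peng et al., we hide each link densely across the components. Our instance also enforces interpolation and allows any number of local steps.

**The new ingredient** is a small block of variables that every link of the chain reuses. It lets smooth noise hide all the links, which yields the $\kappa^2$ and $\epsilon^{-4}$ bounds.

## 3 Algorithm and Assumptions

**Assumption 1 (Smoothness).** Every $f(\cdot,\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2 (Interpolation).** Every $f(\cdot,\xi)$ is non-negative, and all of them vanish at a common point $w^*$.

**Assumption 3 (PL inequality).** $\|\nabla f(w)\|^2\ge2\mu f(w)$ for all $w$.

Put $\kappa=L/\mu$. Assumptions 1 and 2 imply

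$$\|\nabla f(w,\xi)\|^2\le 2Lf(w,\xi).\tag{1}$$

The clients are *i.i.d.* if all $\mathcal D_i$ coincide, and *heterogeneous* if the $\mathcal D_i$ are unrestricted. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 1 (Oracles).** A *value call* names a line and returns the restriction to that line of any sample loss, any $f_i$, or $f$. A *gradient call* by client $i$ names a point $w$ and returns $\nabla f(w,\xi)$.

- Under the **line-search oracle**, each gradient call draws a fresh $\xi\sim\mathcal D_i$.
- Under the **reuse oracle**, the client may instead choose a sample that it drew earlier.

Both oracles allow value calls.

**Definition 2 (Algorithms).** In each of $R$ rounds, the server selects $S$ clients, possibly adaptively. Each selected client learns the whole history of earlier rounds and makes up to $K$ adaptive gradient calls. These clients and the server may also make value calls. Messages, computation and randomization are unrestricted. The algorithm has *budget* $Q$ if $RSK\le Q$ and it makes at most $Q$ value calls.

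This class contains FedAvg, FedExP, SCAFFOLD, FedSLS and FedExpSLS run with independent samples. A minibatch of size $B$ counts as $B$ gradient calls.

Let $R^*$ be the least $R$ with the following property: for some finite $Q$ and in every dimension, some $R$-round algorithm with budget $Q$ guarantees $\mathbb Ef(\hat w)\le\varepsilon f(0)$ under Assumptions 1–3.

**The algorithm.** Three of our four federated upper bounds use Algorithm 1. It is a dyadic form of nested variance reduction (Nguyen et al., 2017; Fang et al., 2018; Zhou et al., 2018; Arora et al., 2023), with separate sample sizes for clients and for data.

Its subroutine $\mathrm{Probe}(w,w';n,m)$ estimates $\nabla f(w)-\nabla f(w')$. It averages at least $m$ differences $\nabla f(w,\xi)-\nabla f(w',\xi')$, collected over at least $n$ visits to random clients. Here $\xi'=\xi$ under the reuse oracle, and $\xi'$ is an independent sample otherwise. The value $n=\infty$ means that all clients contribute equally. Likewise, $\mathrm{Probe}(w;n,m)$ estimates $\nabla f(w)$.

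> **Algorithm 1: one epoch of FedDyad.** Input: $w_0$, and $q=2^J$ with $\sqrt\kappa/2<q\le\sqrt\kappa$.
>
> 1. Set $g_0\leftarrow\mathrm{Probe}(w_0;n_*,m_*)$.
> 2. For $t=0,\dots,q-1$:
>    - If $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and set $g_t\leftarrow g_{t-2^j}+\mathrm{Probe}(w_t,w_{t-2^j};n_j,m_j)$.
>    - Set $w_{t+1}\leftarrow w_t-g_t/(2L)$.
> 3. Return a random iterate, giving weight $1$ to $w_q$ and weight $1/(2\kappa)$ to each earlier one.

## 4 Convergence Results

In Theorems 1 and 3 we assume $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$, for absolute constants $\kappa_0$ and $\varepsilon_0$.

### 4.1 Optimal rates for a single solver

**Theorem 1.** *Under Assumptions 1–3 with one client, the minimax number of gradient calls needed for $\mathbb Ef(\hat w)\le\varepsilon f(0)$ is $\Theta(\kappa^2\log\frac1\varepsilon)$ with the line-search oracle and $\Theta(\kappa^{3/2}\log\frac1\varepsilon)$ with the reuse oracle.*

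The next result assumes neither interpolation nor the PL inequality.

**Theorem 2.** *Let $L\Delta/\epsilon^2\ge C$. Consider losses $f(w,\xi)=f(w)+\langle\xi,w\rangle$, where $f$ is $L$-smooth, $f(0)-\inf f\le\Delta$, $\mathbb E\xi=0$ and $\|\xi\|\le\sigma$. For every budget there is a dimension in which any algorithm with the line-search oracle needs $cL\Delta\sigma^2/\epsilon^4$ gradient calls to guarantee $\mathbb E\|\nabla f(\hat w)\|\le\epsilon$.*

Every loss in Theorem 2 is $L$-smooth. The $\epsilon^{-3}$ rate of variance reduction therefore requires a second gradient on the same sample.

### 4.2 Optimal rates in federated learning

**Theorem 3.** *Let $N\ge2$, $1\le S\le N$ and $K\ge2$. Under Assumptions 1–3, $R^*=\Theta(\lceil r\log\frac1\varepsilon\rceil)$, where $r$ is given by the table.*

| Clients | Line-search oracle | Reuse oracle |
|---|---|---|
| heterogeneous | $\kappa+\dfrac{\kappa\sqrt{\min\{N,\kappa\}}}{S}+\dfrac{\kappa^2}{SK}$ | $\kappa+\dfrac{\kappa\sqrt{\min\{N,\kappa\}}}{S}+\dfrac{\kappa^{3/2}}{SK}$ |
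| i.i.d. | $\min\Big\{\kappa,\dfrac{\kappa^2}{K}\Big\}+\dfrac{\kappa^2}{SK}$ | $\min\Big\{\dfrac{\kappa}{\sqrt K},\dfrac{\kappa^{3/2}}{K}\Big\}+\dfrac{\kappa^{3/2}}{SK}$ |

*The upper bounds use no value calls. For budget $Q$, the lower bounds hold in dimension polynomial in $Q$, $\kappa$ and $1/\varepsilon$.*

Appendix A proves the upper bounds. Appendices B and C prove the lower bounds.

**Remark 1 (Deterministic rates).** For heterogeneous clients with the line-search oracle, the rate $O(\kappa\log\frac1\varepsilon)$ is attainable exactly when $S\gtrsim\sqrt{\min\{N,\kappa\}}$ and $SK\gtrsim\kappa$. No line search or extrapolation rule changes these thresholds.

**Remark 2 (Accurate function estimates).** Geetika et al. (2024) additionally assume that sampled function values are accurate estimates of $f_i$. The instance behind the first two heterogeneous terms has one loss per client, so its estimates are exact. Those two terms therefore persist under their assumption.

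**Remark 3 (Local steps).** For i.i.d. clients with the line-search oracle, the better of minibatch SGD and single-client SGD is optimal. With reuse, local steps can do better than both minibatch and single-client variance reduction. For example, $K=S=\sqrt\kappa$ gives $r=\kappa^{3/4}$, where those two baselines give $\kappa$.

### 4.3 The idea behind the lower bounds

A hard objective is a chain of directions $v_1,v_2,\dots$ that must be discovered in order. In earlier constructions the noise follows the current link. Moving large noise quickly makes the sample losses much less smooth than their mean.

We keep the noise in one place. The model has a second block $y$. At stage $t$, the objective pulls $y$ toward a hidden direction $u_t$. It reveals $v_t$ only when $y$ is well aligned with $u_t$. A double-well potential then holds the new coordinate in position, which frees $y$ for the next stage. Noise in the block $y$ therefore hides every stage.

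Interpolation permits noise $\sqrt\kappa$ times larger than the pull, so each stage costs about $\kappa$ gradients. Halving the loss takes about $\kappa$ stages. A line search reveals only the projections of a few vectors, and in high dimension these do not help to find $u_t$.

## 5 Conclusion and Discussion

For interpolating PL losses, client sampling and data sampling each have a worst-case cost that line search cannot reduce. A second gradient per sample reduces the cost of data sampling by exactly a factor $\sqrt\kappa$.

These results concern worst-case, high-dimensional problems. They leave room for line search to adapt to unknown or local curvature, whereas FedDyad needs $L$ and $\mu$. For heterogeneous clients with $N<\kappa$, FedDyad also needs the server to schedule passes over all clients. Whether fresh samples are weaker than reused ones for *convex* interpolation (Novoselov et al., 2026) is not settled here.

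# Appendix

## A Proofs of the Upper Bounds

### A.1 Probes

For finite $n$, a probe runs $\lceil\max\{n/S,\ m/(S\lfloor K/2\rfloor)\}\rceil$ rounds with independent, uniformly random cohorts. Each selected client contributes $\lfloor K/2\rfloor$ differences. For $n=\infty$, every client contributes $\lceil m/N\rceil$ differences. The number of rounds is

$$O\big(1+n/S+m/(SK)\big),\tag{2}$$

with $n$ replaced by $N$ when $n=\infty$.

The estimate is unbiased. Conditioning on the cohorts and using (1) bounds its variance by

$$\frac{L^2\|w-w'\|^2}{n}+\frac Vm,\qquad V=\begin{cases}L^2\|w-w'\|^2&\text{(reuse)},\\ 2L(f(w)+f(w'))&\text{(line search)}.\end{cases}\tag{3}$$

A one-point probe has variance at most $2Lf(w)(1/n+1/m)$.

For i.i.d. clients, the $1/n$ terms vanish for every cohort. We may then take $n=\infty$ at a cost of $O(1+m/(SK))$ rounds, or of $2\lceil m\rceil$ calls on one client.

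### A.2 One epoch

**Lemma 1.** *Suppose that $1/n_*+1/m_*\le1/(8\kappa)$. With sums over $0\le j<J$, suppose also that*

- *for the reuse oracle, $\sum_j4^j(1/n_j+1/m_j)\le2$;*
- *for the line-search oracle, $\sum_j4^j/n_j\le2$ and $\sum_j1/m_j\le1/(16\kappa)$.*

*Then the output $w^+$ of Algorithm 1 satisfies $\mathbb Ef(w^+)\le(1-\frac q{6\kappa})f(w_0)$.*

*Proof.* Write $\delta_t=w_{t+1}-w_t$, $e_t=g_t-\nabla f(w_t)$, $a_t=\mathbb Ef(w_t)$ and $\bar a=\max_{t\le q}a_t$. Smoothness and the PL inequality give

$$f(w_{t+1})\le f(w_t)-\frac{f(w_t)}{2\kappa}-\frac L2\|\delta_t\|^2+\frac{\|e_t\|^2}{4L}.\tag{4}$$

The error $e_t$ is the sum of the error of the initial probe and of at most one probe error for each $j$. Each of these has mean zero given the past, so their variances add. The initial probe contributes at most $\mu\bar a/4$ to $\mathbb E\|e_t\|^2$. The terms of (3) that involve function values contribute at most $\mu\bar a/4$ in total.

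A probe with index $j$ made at time $s$ enters $2^j$ estimates, and

$$\|w_s-w_{s-2^j}\|^2\le2^j\sum_{s-2^j\le i<s}\|\delta_i\|^2.$$

For fixed $j$, these ranges of $i$ are disjoint. Hence, for every $t\le q$,

$$\sum_{s<t}\mathbb E\|e_s\|^2\le\frac{t\mu\bar a}2+2L^2\sum_{s<t}\mathbb E\|\delta_s\|^2 .$$

Summing (4) yields $a_t+\frac1{2\kappa}\sum_{s<t}a_s\le a_0+\frac{t\bar a}{8\kappa}$. In particular, $\bar a\le2a_0$. Taking $t=q$ gives

$$\mathbb Ef(w^+)\le\frac{1+q/(4\kappa)}{1+q/(2\kappa)}\,a_0\le\Big(1-\frac q{6\kappa}\Big)a_0.\qquad\blacksquare$$

Thus $O(\sqrt\kappa\log\frac1\varepsilon)$ epochs suffice.

### A.3 The four rates

For $0\le j<I$, put $\omega_j(I)=4^{j+1}2^{(I-j)/2}$. Then

$$\sum_{j<I}\frac{4^j}{\omega_j(I)}\le\frac23,\qquad\sum_{j<I}2^{I-j}\omega_j(I)\le10\cdot4^I.\tag{5}$$

An epoch has at most $2^{J-j}$ probes with index $j$. We always take $m_*=16\kappa$.

**Heterogeneous clients.** Let $p=2^{I}$ be the largest power of two not exceeding $\sqrt{\min\{N,\kappa\}}$. Choose the sizes as follows.

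- Take $n_j=\omega_j(I)$ for $j<I$, and $n_j=\infty$ for $I\le j<J$.
- Take $n_*=16\kappa$ if $N\ge\kappa$, and $n_*=\infty$ otherwise.
- Take $m_j=\omega_j(J)$ for reuse, and $m_j=64\kappa2^{j/2}$ for line search.

Lemma 1 applies. Probes with $n=\infty$ occur only if $N<\kappa$, and then $N<4p^2$. By (2) and (5), an epoch takes $O(q+qp/S+\kappa/(SK))$ rounds with reuse and $O(q+qp/S+q\kappa/(SK))$ rounds with line search. Multiplying by the number of epochs gives the first row of the table.

**I.i.d. clients, reuse.** Let $p=2^I$ be the largest power of two not exceeding $\sqrt{\min\{K,\kappa\}}$. Take $m_j=\omega_j(I)$ for $j<I$, and $m_j=\omega_j(J)$ otherwise. Lemma 1 applies.

The steps between consecutive multiples of $p$ use only indices $j<I$. By (5) they need $O(p^2)=O(K)$ calls, so one client performs them in $O(1)$ rounds. The other probes run in parallel. An epoch therefore takes $O(q/p+\kappa/(SK))$ rounds, which proves the bound for $K\le\kappa$.

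Alternatively, one client can run a whole epoch with $O(\kappa)$ calls. This proves the bound for $K\ge\kappa$, and the reuse upper bound of Theorem 1.

**I.i.d. clients, line search.** Consider SGD with batch size $B$ and step size $\eta=\min\{1/L,\ \mu B/(2L^2)\}$. By (1),

$$\mathbb Ef(w^+)\le(1-\eta\mu+L^2\eta^2/B)f(w)\le(1-\eta\mu/2)f(w).$$

So $O((\kappa+\kappa^2/B)\log\frac1\varepsilon)$ steps suffice. Take either $B=SK$ with one step per round, or $B=1$ with $K$ steps per round. This proves the remaining upper bounds of Theorems 1 and 3. $\blacksquare$

## B The Hard Instances

### B.1 Building blocks

Fix the following $C^\infty$ maps.

- The step $\beta:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Since $\beta\ge0$ and $\beta''$ is bounded, $\beta'^2\le C\beta$.
- The switch $\Psi(p)=1-\beta(10p-8.5)$ equals $0$ for $p\le0.9$ and $1$ for $p\ge0.95$. Put $\gamma=0.01/\|\Psi'\|_\infty$.
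- The radial map is $\varphi(Y)=\varrho(\|Y\|)Y/\|Y\|$. Here $\varrho(s)=s$ for $s\le1.1$, $0\le\varrho'\le1$, $\varrho\le1.2$, and $\varrho$ is eventually constant. The Jacobian of $\varphi$ has norm at most $1$, is $C$-Lipschitz, and has the form $\alpha I+\alpha'YY^\top$ with $0<\alpha\le1$.

Let $a\in(0,\frac1{10}]$ be an absolute constant, to be fixed after Lemma 2. Put $\theta=a^2\gamma/5$.

Define $H$ by $H'(s)=\min\{2,4(s-\theta)_+\}$ and $H(2)=2$. The double well $W(s)=s^2/2-H(s)$ equals $(s-2)^2/2$ for $s\ge1$. Its derivative satisfies

$$W'(s)=s\ \ (s\le\theta),\qquad W'\le\theta\ \text{ on }(-\infty,1],\qquad W'\le-1\ \text{ on }[\tfrac12,1].\tag{6}$$

Integrating these bounds, and using $|W'|\le2$ on $[0,1]$, gives

$$\tfrac12\beta(s)\le W(s)\le\tfrac12W'(s)^2+3\cdot\mathbf 1\{s<1\}.\tag{7}$$

### B.2 The objective

Take integers $T\ge2$, $\ell\ge1$ and $1\le n\le T^2$. Put $M=(\ell+1)T$ and $\rho_t=e^{-t/(2T)}$, so that $\sum_{i\ge t}\rho_i^2\le2T\rho_t^2$.

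The *hidden vectors* $v_t$, $e_{t,g}$ and $\zeta_{j,t}$ form an orthonormal family in $\mathbb R^d$, indexed by $t\in[M]$, $g\in[n]$ and $j\in[4Q^2]$. Let $u_t=n^{-1/2}\sum_ge_{t,g}$. For $w=(x,y)\in\mathbb R^d\times\mathbb R^d$, define

$$s_t=\frac{\langle v_t,x\rangle}{\rho_t},\qquad b_t=\beta(s_t),\qquad \chi_t=b_t\,\beta\Big(\sum_{i<t}b_i\Big),$$

$$Y_t=\varphi\Big(\frac y{a\rho_t}\Big),\qquad p_t=\langle u_t,Y_t\rangle,\qquad E_t=a^2\rho_t^2\big(2-p_t-\gamma\Psi(p_t)\tanh s_t\big).$$

The weight $\chi_t$ selects the first unfinished stage. Note that $E_t\ge0$. The objective is $F=P+\Gamma$, where

$$P=\tfrac12\|w\|^2-\sum_t\rho_t^2H(s_t),\qquad\Gamma=\sum_t\chi_tE_t .$$

Let $x^\perp$ be the part of $x$ orthogonal to all $v_t$. Then $P=\frac12\|x^\perp\|^2+\frac12\|y\|^2+\sum_t\rho_t^2W(s_t)$. By (7),

$$F\ge\tfrac12\sum_t\rho_t^2b_t .\tag{8}$$

Both $F$ and all $b_t$ vanish at $w^*=(2\sum_t\rho_tv_t,\,0)$.

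**Lemma 2.** *Let $G_t$ be smooth functions with $|G_t|\le\Lambda\rho_t^2$ and $\|\nabla G_t\|\le\Lambda\rho_t$, and let $G=\sum_t\chi_tG_t$. At any point where $s_i\ge1$ for all $i<t_0$,*

$$|G|\le2\Lambda\rho_{t_0}^2,\qquad\|\nabla G\|\le C\Lambda\rho_{t_0}.$$

*If also $\|\nabla^2G_t\|\le\Lambda$ for all $t$, then $\|\nabla^2G\|\le C\Lambda$ everywhere.*

*Proof.* Let $B_t=\sum_{i<t}b_i$. At a given point, only indices with $B_t<1$ contribute to $G$ and its derivatives. Over these indices, $\sum b_t\le2$, and so $\sum\beta'(s_t)^2\le C$.

For such $t$, orthonormality and the monotonicity of $\rho$ give $\|\nabla B_t\|\le C/\rho_t$ and $\|\nabla^2B_t\|\le C/\rho_t^2$. Hence $\tilde G_t=\beta(B_t)G_t$ satisfies the hypotheses with $C\Lambda$ in place of $\Lambda$. We have

$$\nabla G=\sum b_t\nabla\tilde G_t+\sum\frac{\beta'(s_t)\tilde G_t}{\rho_t}v_t,$$

$$\nabla^2G=\sum b_t\nabla^2\tilde G_t+\sum\frac{\beta'(s_t)}{\rho_t}\big(v_t\nabla\tilde G_t^\top+\nabla\tilde G_tv_t^\top\big)+\sum\frac{\beta''(s_t)\tilde G_t}{\rho_t^2}v_tv_t^\top .$$

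Indices $t<t_0$ contribute nothing to $G$ or $\nabla G$, which gives the first two bounds. In the Hessian, the first sum is controlled by $\sum b_t\le2$. The second has Frobenius norm at most $C\Lambda(\sum\beta'(s_t)^2)^{1/2}$. The third is diagonal with entries at most $C\Lambda$. $\blacksquare$

The functions $E_t$ satisfy the first two hypotheses with $\Lambda=Ca$, where $C$ does not depend on $a$. Fix $a$ so small that Lemma 2 gives $\|\nabla\Gamma\|\le\rho_{t_0}/2$. The $E_t$ satisfy all three hypotheses with $\Lambda=C$, so $F$ is $C$-smooth. Also $F(0)\le CT$.

**Lemma 3.** *We have $F\le CT\|\nabla F\|^2$ everywhere. If $t$ is the first index with $s_t<1$, then $\|\nabla F\|\ge c\rho_t$.*

*Proof.* If there is no such index, then $F=\frac12\|w-w^*\|^2$ and $\nabla F=w-w^*$, and we are done. Otherwise we first prove the gradient bound.

If $s_t\ge\frac12$, then (6) gives $\langle\nabla_xF,v_t\rangle\le-\rho_t+\rho_t/2$.

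If $s_t<\frac12$, then $\chi_t=1$, all other $\chi_i$ vanish, and all $\nabla\chi_i$ vanish. Hence $\nabla\Gamma=\nabla E_t$. With $Y=y/(a\rho_t)$,

$$\frac{\nabla_yF}{a\rho_t}=Y-\big(1+\gamma\Psi'(p_t)\tanh s_t\big)\,\varphi'(Y)u_t .$$

The scalar factor lies in $[0.99,1.01]$. If this vector has norm above $0.01$, the bound holds. Otherwise $\|Y\|\le1.02$, so $\varphi$ is the identity near $Y$ and $p_t\ge0.98$. Then $\Psi(p_t)=1$, and

$$\langle\nabla_xF,v_t\rangle=\rho_t\big(W'(s_t)-a^2\gamma\,\mathrm{sech}^2s_t\big).$$

For $s_t\le-1$, this is at most $-\rho_t$. For $-1<s_t<\frac12$, it is at most $\rho_t(\theta-0.4a^2\gamma)=-\theta\rho_t$. This proves the gradient bound.

By (7), $P\le\frac12\|\nabla P\|^2+6T\rho_t^2$. By Lemma 2, $\Gamma\le C\rho_t^2$ and $\|\nabla P\|\le\|\nabla F\|+\rho_t/2$. Therefore

$$F\le\|\nabla F\|^2+CT\rho_t^2\le CT\|\nabla F\|^2.\qquad\blacksquare$$

### B.3 The sample losses

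**Family A (split directions).** Let $n\ge2$, and let $\pi_1,\dots,\pi_n\ge1/(2n)$ be probabilities. Put $\bar b_t=\frac1T\sum_{i=t+1}^{t+T}b_i$, with $b_i=0$ for $i>M$. The loss with label $g$ is

$$F_g=F-a^2\sum_t\chi_t\,\rho_t^2\,\bar b_t\,\Big\langle\frac{e_{t,g}}{\pi_g\sqrt n}-u_t,\ Y_t\Big\rangle .$$

Then $\sum_g\pi_gF_g=F$. The first vector in the inner product has norm at most $3\sqrt n$. We also have $\|\nabla\bar b_t\|\le C/\rho_t$ and $\|\nabla^2\bar b_t\|\le C/\rho_t^2$. By Lemma 2, $F_g$ is $C\sqrt n$-smooth.

Since $\rho_t^2\bar b_t\le\frac eT\sum_i\rho_i^2b_i$, $\sum_t\chi_t\le2$ and $\sqrt n\le T$, we get $|F_g-F|\le20a^2\sum_i\rho_i^2b_i$. By (8), $F_g\ge0$. Also $F_g(w^*)=0$.

**Family B (masked directions).** Let $n=1$. For a uniformly random label $j$ and sign, the loss is

$$F_{j,\pm}=F\pm\tfrac12\sum_t\rho_t^2\,b_t\sin\big(\langle\zeta_{j,t},y\rangle/\rho_t\big).$$

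Its mean is $F$. The summands depend on mutually orthogonal pairs of coordinates, so $F_{j,\pm}$ is $C$-smooth. By (8) it is non-negative, and it vanishes at $w^*$.

**Truncation.** Each loss above has the form $\frac12\|w\|^2+h(w)$, with $\|\nabla h\|\le CT$ and $h(0)=F(0)$. Replace it by

$$\tfrac12\|w\|^2+h(\tilde w),\qquad\tilde w=D\varphi(w/D),$$

where $D$ is a sufficiently large constant multiple of $T$. Let $f$ denote the truncation of $F$, which is the mean of the truncated losses.

Truncation changes nothing for $\|w\|\le D$, a region that contains $w^*$. It changes the smoothness bounds only by a constant factor. For $\|w\|\ge D$, every truncated loss lies between $\|w\|^2/4$ and $\|w\|^2$, and $\|\nabla f(w)\|\ge\|w\|/2$.

Both truncated families therefore satisfy Assumptions 1–3 with smoothness $C\sqrt n$ and PL constant $c/T$. After multiplication by a scalar, they have the prescribed $L$ and $\mu$ whenever

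$$T\sqrt n\le c_1\kappa,\tag{9}$$

where $c_1$ is an absolute constant.

## C Proofs of the Lower Bounds

### C.1 Queries stay near the span of past gradients

Let $O$ be a uniformly random orthogonal $d\times d$ matrix. Take the hidden vectors to be its first $m$ rows, where $m$ is their total number. Let $\mathcal H$ be their span. Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^d$.

**Lemma 4.** *Consider a procedure that makes at most $Q'$ adaptive queries of two kinds. A forward query $z\in\mathbb R^d$ returns $Oz$, and a backward query $z'\in\mathbb R^m$ returns $O^\top z'$. Let $\tau,\delta\in(0,1)$ and $d\ge Q'+4Q'm/(\tau^2\delta)$. With probability at least $1-\delta$, every forward query $z$ satisfies*

$$|\langle e,z\rangle|\le\big(\|\mathrm{proj}_{\mathcal A}e\|+\tau\big)\|z\|\quad\text{for all unit }e\in\mathcal H,\tag{10}$$

*where $\mathcal A$ is the span of the earlier backward answers.*

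*Proof.* Let $\mathcal Z$ be the span of the forward queries and backward answers so far. The history determines $O$ on $\mathcal Z$. Given the history, $O$ maps $\mathcal Z^\perp$ to $(O\mathcal Z)^\perp$ by a uniformly random isometry. This follows by induction from the invariance of Haar measure, since each query fixes one more vector and its image.

For each forward query outside $\mathcal Z$, let $\phi$ be the image under $O$ of its normalized component in $\mathcal Z^\perp$. These vectors $\phi$ are orthonormal. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $d-Q'$. Writing $\Pi$ for the projection onto $\mathbb R^m$, we get $\mathbb E\|\Pi\phi\|^2\le m/(d-Q')$. By Markov's inequality, $\sum\|\Pi\phi\|^2\le\tau^2/4$ with probability at least $1-\delta$.

On this event, consider a forward query $z$. We can write $Oz=z_1+z_2$, with $z_1\in O\mathcal A\subseteq\mathbb R^m$ and $z_2$ in the span of the vectors $\phi$. Then $\|\Pi z_2\|\le\frac\tau2\|z_2\|$, and so

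$$\|z\|\ge\|(I-\Pi)z_2\|\ge\tfrac12\|z_2\|.$$

Hence $\|\Pi z_2\|\le\tau\|z\|$, which means that $\mathrm{proj}_{\mathcal H}z$ lies within $\tau\|z\|$ of $\mathcal A$. Splitting $e$ along $\mathcal A$ and $\mathcal A^\perp$ gives (10). $\blacksquare$

Every loss is a known function of $Ox$ and $Oy$. Four forward queries therefore answer a value call.

By the chain rule and the form of $\varphi'$, each of the two blocks of a gradient is a multiple of the corresponding block of $w$ plus a combination of hidden vectors. Call these two combinations the *hidden parts* of the call. All coefficients are determined by $Ox$, $Oy$ and the sample label. So two forward queries, followed by two backward queries for the hidden parts, answer a gradient call.

The *view* of a gradient call consists of all gradient calls of earlier rounds and the same client's earlier gradient calls in the current round. The view of the output consists of all gradient calls.

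For each round and each of its $S$ slots, apply Lemma 4 to the procedure that simulates all earlier rounds and then that slot alone. Apply it once more to the whole run followed by the output. Use

$$Q'=10Q,\qquad\delta=\frac1{4(Q+1)},\qquad\tau=\min\Big\{0.01,\ \frac{\theta\rho_M}{1.2D}\Big\}.$$

Family B will be used only with the line-search oracle, so its labels $j$ are all distinct with probability at least $7/8$. Hence the following *good event* has probability at least $1/2$:

- Both blocks of every gradient query, and of the output, satisfy (10), with $\mathcal A$ spanned by the hidden parts in the corresponding view.
- In Family B, the labels of all gradient calls are distinct.

### C.2 Progress along the chain

The quantities $s_t,b_t,p_t$ of a query are evaluated at $\tilde w=(\tilde x,\tilde y)$. This is a multiple of $w$ with norm at most $1.2D$.

We define levels recursively. The *level* of a gradient call is the largest stage unlocked by a call in its view, or $0$ if there is none. A call of level $k$ *unlocks* stage $k+1$ if $p_{k+1}>0.9$ at its query.

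**Lemma 5.** *On the good event, the following hold for every $k<\ell T$.*

1. *A query or output of level $k$ has $|s_t|\le\theta$ for all $t>k$.*
2. *In Family A, a call that unlocks stage $k+1$ has in its view level-$k$ calls with more than $n/2$ distinct labels.*
3. *In Family B, such a call has more than $2T$ level-$k$ calls in its view.*

*Proof.* We show by induction over the calls that the hidden parts of a level-$k$ call involve only the following vectors:

- all $v_t$ and $e_{t,g}$ with $t\le k$;
- in Family A, the vector $e_{k+1,g}$ for the call's own label $g$;
- in Family B, the vector $u_{k+1}$ and the vectors $\zeta_{j,t}$ for the call's own label $j$;
- the vectors $v_{k+1}$ and $u_{k+1}$, if the call unlocks stage $k+1$.

Consider a call of level $k$. Every call in its view has level at most $k$, and those of level $k$ do not unlock. By induction, $v_t\perp\mathcal A$ for $t>k$. Then (10) gives $|s_t|\le\theta$. The same argument applies to the output, which proves part 1.

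For $t>k$, we thus have $H'(s_t)=\beta'(s_t)=0$ and $b_t=1$. Near the query, $\chi_t=0$ for all $t>k+1$. Also $\bar b_{k+1}=1$ there, because $k+1+T\le M$. In Family A, the term of stage $k+1$ is therefore

$$\chi_{k+1}\,a^2\rho_{k+1}^2\Big(2-\frac{\langle e_{k+1,g},Y_{k+1}\rangle}{\pi_g\sqrt n}-\gamma\Psi(p_{k+1})\tanh s_{k+1}\Big).$$

In Family B, it is $\chi_{k+1}E_{k+1}$. Since $\Psi$ and $\Psi'$ vanish for $p\le0.9$, the induction step follows.

If $\|\mathrm{proj}_{\mathcal A}u_{k+1}\|^2\le\frac12$, then (10) gives $p_{k+1}\le1.2(2^{-1/2}+0.01)<0.9$. Unlocking therefore requires

$$\|\mathrm{proj}_{\mathcal A}u_{k+1}\|^2>\tfrac12.\tag{11}$$

In Family A, the left side is at most $1/n$ times the number of distinct labels among the level-$k$ calls in the view. This proves part 2.

In Family B, consider the $i$-th level-$k$ call in the view, with label $j$. Up to a positive factor and a combination of $u_1,\dots,u_k$, the hidden part of its $y$-block is $\lambda_iu_{k+1}+\nu_i$, where

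$$|\lambda_i|\le1.01\,a\rho_{k+1},\qquad\nu_i=\pm\tfrac12\sum_t\rho_tb_t\cos\big(\langle\zeta_{j,t},\tilde y\rangle/\rho_t\big)\zeta_{j,t}.$$

The label $j$ does not occur in that call's own view. By (10), each cosine has argument at most $\theta$ in absolute value. Keeping the $T$ terms after index $k+1$ gives $\|\nu_i\|^2\ge T\rho_{k+1}^2/(8e)$. Hence $\lambda_i^2/\|\nu_i\|^2\le1/(4T)$.

The $\nu_i$ are mutually orthogonal and orthogonal to $u_{k+1}$. For $z=\sum_i\alpha_i(\lambda_iu_{k+1}+\nu_i)$, the Cauchy–Schwarz inequality gives

$$\langle z,u_{k+1}\rangle^2\le\Big(\sum_i\frac{\lambda_i^2}{\|\nu_i\|^2}\Big)\sum_i\alpha_i^2\|\nu_i\|^2\le\Big(\sum_i\frac{\lambda_i^2}{\|\nu_i\|^2}\Big)\|z\|^2.\tag{12}$$

All other hidden vectors that occur in the view are orthogonal to $u_{k+1}$ and to every $\nu_i$. So the left side of (11) is at most $1/(4T)$ times the number of level-$k$ calls in the view. This proves part 3. $\blacksquare$

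### C.3 Proof of the lower bounds in Theorems 1 and 3

Take $\ell=\lfloor\frac12\log\frac1\varepsilon\rfloor$. Suppose that the good event holds and fewer than $\ell T$ stages are unlocked. If $\|\hat w\|\le D$, then Lemma 5 and (8) give $f(\hat w)\ge cTe^{-\ell}$. If $\|\hat w\|>D$, then $f(\hat w)\ge D^2/4$. In both cases, for $\varepsilon_0$ small enough,

$$f(\hat w)\ge c\sqrt\varepsilon\,f(0)>2\varepsilon f(0).$$

The good event has probability at least $1/2$, and $f(0)$ does not depend on $O$. An algorithm that succeeds for every $O$ must therefore unlock $\ell T$ stages on some run in the good event. Fix such a run.

Put $\beta_*=n/2$ for Family A and $\beta_*=2T$ for Family B. By Lemma 5, each level below $\ell T$ contains more than $\beta_*$ calls. Hence

$$RSK\ge\#\{\text{gradient calls}\}\ge\ell T\beta_*.\tag{13}$$

Next, suppose that $k$ stages are unlocked when a round begins. All earlier calls have level at most $k$. For each stage beyond $k+1$ that a client unlocks in this round, the calls required by Lemma 5 must therefore be its own. A round thus unlocks at most $1+K/\beta_*$ of the first $\ell T$ stages, and

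$$R\ge\tfrac12\,\ell T\min\{1,\beta_*/K\}.\tag{14}$$

**Data sampling, line-search oracle.** Give every client Family B with $T=\lfloor c_1\kappa\rfloor$. Then (13) and (14) give the i.i.d. line-search entry of the table, and (13) gives the first lower bound of Theorem 1.

**Data sampling, reuse oracle.** Give every client Family A with uniform $\pi$. For any $2\le n\le c_1\kappa/2$, the choice $T=\lfloor c_1\kappa/\sqrt n\rfloor$ satisfies (9) and $n\le T^2$.

With $n$ of order $\kappa$, (13) gives $\Omega(\ell\kappa^{3/2})$ calls. This proves the second lower bound of Theorem 1. With $n$ of order $\min\{K,\kappa\}$, (14) gives

$$R=\Omega\big(\ell\min\{\kappa/\sqrt K,\ \kappa^{3/2}/K\}\big).$$

Together these prove the i.i.d. reuse entry. Since i.i.d. clients are a special case of heterogeneous ones, the last term of each heterogeneous entry follows too.

**Client sampling.** Let $2\le n\le\min\{N,c_1\kappa/2\}$ and $T=\lfloor c_1\kappa/\sqrt n\rfloor$. Split the clients into $n$ groups, each of size at least $N/(2n)$. Let $\pi_g$ be the fraction of clients in group $g$, and give each of them the single loss with label $g$ from Family A.

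A client's own calls now carry one label, and $1\le n/2$. By Lemma 5, a round unlocks at most one stage. So $R\ge\ell T$, and $n=2$ gives $R=\Omega(\ell\kappa)$.

For the same reason, the calls of one client in one round have at most two different levels below $\ell T$. Each such level needs calls from more than $n/2$ clients. Hence $2RS\ge\ell Tn/2$. Taking $n$ as large as allowed gives

$$R=\Omega\Big(\frac{\ell\kappa\sqrt{\min\{N,\kappa\}}}{S}\Big).$$

Neither bound depends on $K$ or on the oracle.

A maximum of at most three terms is comparable to their sum, so all four entries follow. Finally, $m$, $1/\tau$ and $1/\delta$ are polynomial in $Q$, $\kappa$ and $1/\varepsilon$. So is the dimension required by Lemma 4. $\blacksquare$

### C.4 Proof of Theorem 2

Take $n=\ell=1$, and let $f$ be the truncated objective. For a parameter $b>0$, use the losses

$$f(w)\pm b\langle\zeta_{j,1},y\rangle,$$

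with a uniformly random label and sign.

The proof of Lemma 5 for Family B applies with $\nu_i=\pm b\zeta_{j,1}$ and $|\lambda_i|\le1$. By (11) and (12), each stage needs more than $b^2/2$ gradient calls.

Suppose that the algorithm makes at most $Tb^2/2$ gradient calls. On the good event it unlocks fewer than $T$ stages, so its output has $s_T<1$. If $\|\hat w\|\le D$, Lemma 3 gives $\|\nabla f(\hat w)\|\ge c_0$ for an absolute constant $c_0$. If $\|\hat w\|>D$, the same bound follows from the truncation. Hence $\mathbb E\|\nabla f(\hat w)\|\ge c_0/2$ for some fixed $O$.

Now rescale every loss by $f(\cdot,\xi)\mapsto\frac{G^2}{\lambda}f(\lambda\,\cdot/G,\xi)$, with

$$G=\frac{3\epsilon}{c_0},\qquad\lambda=\frac LC,\qquad b=\frac\sigma G,\qquad T=\Big\lfloor\frac{\lambda\Delta}{CG^2}\Big\rfloor .$$

The assumption on $L\Delta/\epsilon^2$ ensures $T\ge2$. The rescaled objective is $L$-smooth and has initial gap at most $\Delta$, and the noise has norm $\sigma$. The expected gradient norm at the output exceeds $\epsilon$. Since $Tb^2/2\ge cL\Delta\sigma^2/\epsilon^4$, the theorem follows. $\blacksquare$
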